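# The Breakdown Value of the Depth-Weighted Wavelet Estimator: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin (2005) stated that the depth-weighted wavelet regression estimator has breakdown value $[n/2]/n$ at every sample of size $n>5$ in general position. This statement is false, since one outlier can suffice. We give a corrected theorem with a short, self-contained proof. Assume also that the scaling function is bounded with compact support, that the weight function is at most linear and is bounded away from zero outside each neighbourhood of zero, and that $N\ge1$ design points have nonzero kernel weight. Then the breakdown value is at most $\min(N,[n/2])/n$. Equality holds if the kernel is nonnegative and the design points are distinct, and neither condition can be dropped. A safeguard against small denominators gives breakdown value $[(n+1)/2]/n$ at every sample, even for kernels that change sign.

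**Keywords** Nonparametric regression, Wavelet, Projection depth, Breakdown value

**MR(2000) Subject Classification** 62G08, 62G35

## 1 Introduction

Let $Z_i=(X_i,Y_i)$ be observations from the regression model

$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The wavelet estimator of $r(t)$ studied by Antoniadis, Gregoire and McKeague [1] is linear in the responses, so one bad response can ruin it. Lin [2] therefore weighted each observation by a function of its projection depth, following the depth-weighted means of Zuo, Cui and He [3]. The main result of [2], its Theorem 1, assigns the breakdown value $[n/2]/n$ to the resulting estimator.

That theorem cannot be proved at its stated strength, because it is false. Its proof bounds the numerator of the estimator and refers to [3] for a lower bound on the denominator. But the denominator of a depth-weighted mean has no kernel factor, and with that factor the bound fails. We prove a corrected theorem, which for nonnegative kernels and distinct design points says exactly when the value $[n/2]/n$ is right. The proof rests on two elementary facts about medians and quotes no outside result.

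Several ingredients come from earlier work. The numerator bound and the placing of all outliers at one point are taken from [2], and are proved again here. Controlling the median absolute deviation by counting points near a hyperplane is standard for projection-based estimators (Tyler [4], Gather and Hilker [5]). Giloni and Simonoff [6] showed, for local polynomial estimators, that breakdown at a point depends on the design and the kernel. The step added here is a dichotomy that removes the need for a uniform denominator bound: either no projected scale is small, or every response that enters the estimate is already bounded.

Section 2 defines the estimator. Section 3 gives the counterexample, the corrected theorem and a safeguarded estimator. Section 4 treats the breakdown value at increasing resolution. Section 5 shows that the two extra conditions for equality are needed, and Section 6 contains the proofs. The consistency and normality statements of [2] are not considered.

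## 2 Depth-Weighted Wavelet Estimation

For a sample of $n$ points in the plane and a unit vector $u$, put

$$\mu_u=\operatorname{med}_i\,u'Z_i,\qquad \sigma_u=\operatorname{med}_i\,|u'Z_i-\mu_u|.$$

For even $n$ the median is the average of the two middle values. The outlyingness and the projection depth of a point $z$ are

$$O(z)=\sup_{\|u\|=1}\frac{|u'z-\mu_u|}{\sigma_u},\qquad D(z)=\frac1{1+O(z)}, \tag{2}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$.

Throughout, the scaling function $\varphi$ is bounded and supported in an interval of finite length $\ell$, as the Haar and Daubechies functions are. For an estimation point $t$ and a level $m$, the wavelet kernel is

$$K(x)=E_m(t,x)=2^m\sum_{j\in\mathbf Z}\varphi(2^mt-j)\varphi(2^mx-j).$$

It is bounded. We call $W=\{x:K(x)\ne0\}$ the *window* and assume that it is nonempty. It lies within distance $\ell2^{-m}$ of $t$.

Given a weight function $\omega$ on $[0,1]$, set $w_i=\omega(D(Z_i))$. The estimator of [2] is

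$$\hat r(t)=\frac AB,\qquad A=\frac1n\sum_{i=1}^nY_iw_iK(X_i),\qquad B=\frac1n\sum_{i=1}^nw_iK(X_i). \tag{3}$$

We set $\hat r(t)=0$ if $B=0$. Every contaminated sample used below to break down $\hat r(t)$ has $B\neq0$, so the counterexamples do not depend on this convention.

We use two conditions on the weight function:

(W1) $0\le\omega(s)\le Ms$ on $[0,1]$, for some constant $M$.

(W2) $\inf_{[s,1]}\omega>0$ for each $s\in(0,1]$.

Condition (W1) is the hypothesis of [2]. Some positivity is implicit there, since (W1) alone allows $\omega\equiv0$. Condition (W2) holds whenever $\omega$ is continuous and positive on $(0,1]$. The weight function recommended in [2, (5)] satisfies both.

## 3 Robustness

The replacement breakdown value $RB(T)$ of an estimator $T$ at a given sample is the least fraction $k/n$ such that $T$ is unbounded over the samples obtained by replacing at most $k$ points (Donoho and Huber [7]). A planar sample is in *general position* if no line contains three of its points.

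Theorem 1 of [2] asserts that $RB(\hat r(t))=[n/2]/n$ under (W1), general position and $n>5$. The following example refutes this for every $n>5$.

**Example 1** Take the Haar function, $m=1$ and $t=1/4$, so that $K=2$ on $[0,1/2]$ and $K=0$ elsewhere. Let $\omega$ satisfy (W1) and (W2), and let

$$X_1=\frac14,\qquad X_i=\frac12+\frac i{2n}\quad(2\le i\le n),\qquad Y_i=X_i^2.$$

The points lie on a parabola, so they are in general position. Replace $Y_1$ by any number $y$. No line contains more than $3\le n/2$ points of the new sample. Hence the continuous function $u\mapsto\sigma_u$ has no zero, and $w_1>0$. Only $X_1$ lies in the window, so $\hat r(t)=y$. Thus $RB(\hat r(t))=1/n$.

The correct formula involves the number $N=\#\{i:X_i\in W\}$ of design points in the window.

**Theorem 1** *Assume* (W1) *and* (W2)*, and let the sample be in general position with $n>5$ and $N\ge1$.*

(i) *Whatever the sign of $K$,*

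$$RB(\hat r(t))\le\frac{\min(N,[n/2])}{n}. \tag{4}$$

(ii) *If $K\ge0$ and $X_1,\dots,X_n$ are distinct, then equality holds in* (4)*. In this case $RB(\hat r(t))=[n/2]/n$ if and only if $N\ge[n/2]$.*

**Remark** (a) The Haar kernel is nonnegative. An independent sample from a density in the plane is almost surely in general position with distinct design points. For kernels that change sign we obtain only the upper bound, and it can be strict (Example 3).

(b) The denominator bound used in [2] can fail even when the value $[n/2]/n$ is correct. Suppose that $X_1,X_2\notin W$, and move $[n/2]-1$ other points to $Z_1$. More than half of the sample then lies on the line $Z_1Z_2$. All points off this line have depth zero, so $B=0$.

The robustness sought in [2] can be secured by the familiar device of guarding against a small denominator. For $\epsilon>0$ define

$$\hat r_\epsilon(t)=\begin{cases}\hat r(t),&|B|\ge\epsilon,\\ \operatorname{med}_iY_i,&|B|<\epsilon.\end{cases} \tag{5}$$

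**Theorem 2** *Assume* (W1)*. For every sample and every $\epsilon>0$, whatever the sign of $K$, we have $RB(\hat r_\epsilon(t))=[(n+1)/2]/n$.*

## 4 Asymptotic Properties

The limit theory of [2] requires $m\to\infty$. In that regime the failure seen in Example 1 is typical.

**Theorem 3** *Assume* (W1) *and* (W2)*. Let $Z_1,\dots,Z_n$, $n>5$, be independent copies of a vector $(X,Y)$ with a density in the plane. Then*

$$E\big[RB(\hat r(t))\big]\le\frac1n+P(|X-t|\le\ell2^{-m}).$$

*In particular, the breakdown value tends to $0$ in probability as $n,m\to\infty$.*

By contrast, the breakdown value of $\hat r_\epsilon(t)$ tends to $1/2$. If $B$ converges in probability to a nonzero constant and $\epsilon=\epsilon_n\to0$, then the two estimators coincide with probability tending to one. In that case the safeguard changes no limit in probability or in distribution.

## 5 Examples

Neither condition in Theorem 1(ii) can be dropped, even when $N\ge[n/2]$. Both examples hold for every $n>5$ and are verified in Section 6.

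**Example 2** (A tie in the design) Take the kernel of Example 1 and $\omega(s)=s$. Let the sample be in general position with $X_1=X_2=1$ and $X_3,\dots,X_n\in(0,1/2)$. Then $N=n-2$, but $RB(\hat r(t))\le([n/2]-1)/n$.

**Example 3** (A kernel that changes sign) Let $K$ be continuous and take both signs, and let $\omega$ be continuous and satisfy (W1) and (W2). Then there is a sample in general position, with distinct design points and $N=n$, at which $RB(\hat r(t))=1/n$.

Example 3 covers every continuous kernel that reproduces quadratic polynomials, because $\int K(x)\,dx=1$ and $\int(x-t)^2K(x)\,dx=0$ force both signs.

## 6 Proofs

Put $h=[n/2]+1$. Choose $R$ so that the original points have norm at most $R$ and $W\subset[-R,R]$. A contaminated sample consists of *retained* points and *new* points, counted with multiplicity. The quantities $\mu_u,\sigma_u,O,D,A,B$ always refer to the sample under discussion.

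We need two facts about medians, valid for any sample and any $u$.

(M1) *If an interval $I$ contains $h$ of the projected values, then $\mu_u\in I$ and $\sigma_u\le|I|$.* Indeed, an interval containing more than half of a list of numbers contains its median. Apply this to the projected values and then to their absolute deviations.

(M2) *The strip $S_u=\{z:|u'z-\mu_u|\le2\sigma_u\}$, of width $4\sigma_u$, contains at least $h$ sample points.* Indeed, the median of $n$ nonnegative numbers is at least half of the $h$-th smallest.

If fewer than $n/2$ points are replaced, then (M1) gives $|\mu_u|\le R$ and $\sigma_u\le2R$. With $u=(0,1)$, it follows that a point $z=(x,y)$ of positive depth satisfies $|y|\le R+2R\,O(z)\le2R/D(z)$. Points of depth zero have weight zero. So, by (W1), all such samples satisfy

$$|\mu_u|\le R,\qquad |y|\,\omega(D(z))\le2RM,\qquad |A|\le2RM\sup|K|. \tag{6}$$

**Proof of Theorem 1** By general position, there is a $\delta>0$ such that no strip of width less than $\delta$ contains three original points.

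(i) Let $k=\min(N,[n/2])$. Replace $k$ points whose design points lie in $W$ by copies of $Z^*=(x_0,y)$, where $x_0\in W$ and $y>R$. By (M2), each strip $S_u$ contains either $Z^*$ or three retained points, and in the second case $\sigma_u\ge\delta/4$. Also $|u'Z^*-\mu_u|\le\|Z^*\|+R$, because $\mu_u$ lies between the extreme projected values. Hence

$$O(Z^*)\le\max\{2,\ 4(\|Z^*\|+R)/\delta\}, \tag{7}$$

and $Z^*$ has positive weight.

No retained point contributes to (3). If $k=N$, none is left in the window. If $k=[n/2]$, at least three points are retained. So for each retained $Z_i$ there is a retained $Z_j$ off the line $Z^*Z_i$. The line $Z^*Z_j$ carries at least $k+1=h$ points and misses $Z_i$. Applying (M1) to its normal direction gives $\sigma_u=0$ and $u'Z_i\ne\mu_u$, so $D(Z_i)=0$.

Thus $\hat r(t)=y$, which is unbounded.

(ii) Decrease $\delta$ so that $|X_i-X_j|\ge2\delta$ for all $i\neq j$. Then $\delta\le R$. Replace any $k<\min(N,[n/2])$ points.

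*Case 1: $\sigma_u\ge\delta/4$ for every $u$.* Since $k<N$, some retained $Z_j$ has $K(X_j)>0$. By (6), $O(Z_j)\le8R/\delta$. All terms of $B$ are nonnegative, so

$$B\ge\frac{\kappa}{n}\,\inf\Big\{\omega(s):\frac{\delta}{\delta+8R}\le s\le1\Big\}>0,$$

where $\kappa$ is the least positive value of $K$ at the original design points. Together with (6), this bounds $\hat r(t)$.

*Case 2: $\sigma_u<\delta/4$ for some $u=(u_1,u_2)$.* The strip $S_u$ contains at least $h$ points, of which at most two are retained. There are only $k\le h-2$ new points. Therefore $S_u$ contains all the new points and exactly two retained points $Z_i,Z_j$. These two satisfy

$$2\delta(1-|u_2|)\le|u_1|\,|X_i-X_j|\le\delta+2R|u_2|,$$

which gives $|u_2|\ge\delta/(4R)$. A new point $z=(x,y)$ with $x\in W$ satisfies

$$|u_2y|\le|u'(z-Z_i)|+|u'Z_i|+|u_1x|\le3R,$$

so $|y|\le12R^2/\delta$. The retained responses obey the same bound. Since $\hat r(t)$ is either zero or a convex combination of the responses in the window, $|\hat r(t)|\le12R^2/\delta$.

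Neither bound depends on the contamination, so $k$ points cannot cause breakdown. $\square$

**Proof of Theorem 2** If fewer than $n/2$ points are replaced, then (6) gives

$$|\hat r_\epsilon(t)|\le\max\{R,\ 2RM\sup|K|/\epsilon\}.$$

For the converse we use the standard translation argument (see Lopuhaä and Rousseeuw [8]). Adding $c$ to all responses leaves the depths and $B$ unchanged, and so adds $c$ to $\hat r_\epsilon(t)$. Let $k=[(n+1)/2]$. Form one sample by adding $c$ to the first $k$ responses, and another by subtracting $c$ from the remaining $n-k\le k$. Their estimates differ by $c$, so they cannot both stay bounded as $c\to\infty$. $\square$

**Proof of Theorem 3** The sample is almost surely in general position. If $N\ge1$, Theorem 1(i) gives $RB(\hat r(t))\le N/n$. If $N=0$, replace any one point by $Z^*$. Then (7) still holds and $\hat r(t)=y$, so $RB(\hat r(t))=1/n$. In both cases $RB(\hat r(t))\le(N+1)/n$. Finally, $E(N)/n=P(X\in W)\le P(|X-t|\le\ell2^{-m})$, which tends to zero because $X$ has a density. $\square$

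**Verification of Example 2** Replace $h-2$ of the points $Z_3,\dots,Z_n$ by $Z^*=(1/4,y)$, and let $y\to\infty$. Below, $c$ and $C$ denote positive constants independent of $y$.

Let $u$ be a unit normal of the line $Z_1Z^*$, chosen so that $u\to(1,0)$. This line passes within $C/y$ of $Z_2$. By (M1), $\sigma_u\le C/y$ and $\mu_u\to1$. A retained point in the window has $|u'Z_i-\mu_u|\to1-X_i>1/2$, so its weight is at most $2C/y$ for large $y$. By (7), the weight of $Z^*$ is at least $c/y$. Hence the share of $Z^*$ in the convex combination (3) stays bounded away from zero, and $\hat r(t)\to\infty$. $\square$

**Verification of Example 3** If no line contains $h$ points of a sample, then $\sigma_u>0$ for all $u$ by (M2). Both $\mu_u$ and $\sigma_u$ are jointly continuous in $u$ and the sample. Hence, near such a sample, the weights $w_i$ are positive and continuous. Note that $h\ge4$.

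Let $(\alpha,\beta)$ be a component of $\{K>0\}$, so that $K(\alpha)=K(\beta)=0$. Choose $x_0$ with $K(x_0)<0$. Place $n-1$ distinct points on the lines $x=\alpha$ and $x=\beta$, at most $[n/2]$ on each, and put $Z_n=(x_0,0)$. No line contains $h$ of these points, so $B<0$. Now move the first $n-1$ points slightly, keeping $B<0$, so that the sample is in general position and $X_1,\dots,X_{n-1}$ are distinct points of $(\alpha,\beta)$. This sample has $N=n$. Choose $R$ and $\delta$ for it as above.

Replace $Z_n$ by $(x_0,y)$. No line contains four points, so $A$ and $B$ are continuous in $y$. As $y\to\infty$, (6) gives $w_n\to0$. Each $S_u$ contains three retained points, so $\sigma_u\ge\delta/4$ and the other weights stay bounded away from zero. Thus $B>0$ for large $y$, and $B$ has a largest zero $y_0$.

At $y=y_0$ the sum

$$Q=\frac1n\sum_{i<n}(X_i-x_0)w_iK(X_i)$$

is nonzero, because its terms are nonzero and have the same sign. The shear $(x,y)\mapsto(x,y+x-x_0)$ fixes the line $x=x_0$ pointwise and preserves general position. It also preserves depths, since (2) is affine invariant. It therefore leaves $B$ unchanged and turns $A$ into $A+Q$. For either the sample or its sheared image, $A\ne0$ at $y_0$. For that sample $|\hat r(t)|\to\infty$ as $y\downarrow y_0$, so one replacement causes breakdown. $\square$
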